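# A Sharp Threshold for the Global Convergence of Power Homotopy

Claude

*Autonomous unpublished manuscript*

## Abstract

GS-PowerHP (Xu, 2025) maximizes a non-concave function $f$ on $\mathbb R^d$ by stochastic gradient ascent on $F_{N,\sigma}(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\sigma^2I_d)}[e^{Nf(x)}]$, with a fixed power $N$ and a decaying radius $\sigma$. Its global guarantee reaches only a neighborhood of the maximizer. It also assumes a deterministic bound on the iterates, and we show that no such bound exists.

We keep the update, let the power grow, and prove that the product $N\sigma^2$ decides global convergence. If this product tends to infinity slowly enough, the last iterate converges almost surely to the exact maximizer of every continuous coercive $f$ with a unique maximizer, even with one sample per iteration. For a finite limit and a vanishing radius, we identify a critical value $\lambda^*(f)$. Above it, convergence is almost sure and uniqueness is not needed. Below it, convergence fails for $f$ or for an arbitrarily small perturbation of $f$. Under two-sided growth, geometric decay of $\sigma$ with a self-normalized learning rate reaches distance $\delta$ in $O(\log(1/\delta)\log\log(1/\delta))$ evaluations, and we give a nearly matching lower bound.

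## 1 Introduction

A zeroth-order method optimizes $f:\mathbb R^d\to\mathbb R$ from function values alone. Gaussian homotopy does so by following a smoothed copy of $f$ while the smoothing is gradually removed [3, 4]. GS-PowerOpt [2] smooths $e^{Nf}$ instead, which gives the surrogate
$$F_{N,\sigma}(\mu)=\mathbb E_{x\sim\mathcal N(\mu,\sigma^2I_d)}\big[e^{Nf(x)}\big].$$
GS-PowerHP [1] combines the two ideas. With independent samples $x_k\sim\mathcal N(\mu_t,\sigma_t^2I_d)$, it iterates
$$\mu_{t+1}=\mu_t+\frac{\alpha_t}{K}\sum_{k=1}^K(x_k-\mu_t)\,e^{N_tf(x_k)},\tag{1}$$
where $N_t\equiv N$ and $\sigma_t$ decays geometrically to a floor $b>0$.

The main result of [1] (Theorem 2 and Corollaries 2–3 there) concerns a Lipschitz, coercive $f$ with a unique maximizer $x^*$. With $\alpha_t=(t+1)^{-1/2-\gamma}$, it first gives an iterate whose expected squared surrogate gradient is below $\varepsilon$ within $O((d^2\varepsilon^{-1}b^{-2})^{2/(1-2\gamma)})$ steps. It then concludes convergence in expectation to a $\delta$-neighborhood of $x^*$, provided that $N$ exceeds a threshold depending on $f$ and that the iterates are bounded by a constant. We strengthen this global conclusion.

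**Contributions.**

1. We prove almost sure convergence of the last iterate to the global maximum itself, for every $K\ge1$, with no Lipschitz or bounded-iterate assumption (Theorem 1). We also remove both assumptions for the unmodified algorithm (Proposition 3).
2. We find the critical value of $\lim N_t\sigma_t^2$ (Theorem 2, Corollary 1). We characterize the monotone schedules that succeed on every objective (Corollary 2).
3. Under two-sided growth, we bound the number of evaluations needed to come within distance $\delta$ of $x^*$. The bound is nearly linear in $\log(1/\delta)$ (Theorems 3 and 4).

**Novelty.** The analysis rests on two observations.

1. A suitably normalized logarithm of the surrogate increases along the homotopy, so changing $(N,\sigma)$ produces no error term.
2. Away from a set of traps, the transition kernel of (1) strictly thins Lebesgue measure. This excludes convergence to spurious stationary points there, without differentiability of $f$.

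## 2 Related Works

The closest work is [1]. Jang et al. [5] extend [2] to other kernels and transforms, and lower the stationarity complexity to about $d^2\varepsilon^{-2}$. Their global statement locates the stationary points that lie in a given bounded region.

Dividing the step in (1) by the average weight, with $\alpha_t=1$, gives consensus hopping, also known as MPPI. Its global behavior is studied by Fornasier et al. [6] and by Fiedler and Borghi [7]; see also [8]. The finite-sample result [7, Corollary 7] is semi-global, meaning that the power depends on the initial distance. For a non-degenerate optimum it uses order $\delta^{-d}$ samples per iteration. Theorem 1 uses one sample per iteration, and its part (a) uses a schedule independent of $f$ and $\mu_0$. Theorem 3 has nearly logarithmic dependence on $\delta$.

The link between $N^{-1}\log F_{N,\sigma}$ and the Moreau envelope is classical. It underlies the methods of [9, 10, 11], and the global convergence proof in [10] uses growing sample sizes. Our threshold plays the role that Hajek's critical depth [12] plays in simulated annealing. Proving convergence through densities is an idea of Rantzer [13], extended to diffusions by van Handel [14]. Our supermartingale arguments follow Robbins and Siegmund [15]. To our knowledge, no sharp condition for global convergence was known for (1).

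The running normalization in Theorem 3 resembles the stochastic averaging of [16], and its proof is close to those for random search [17]. Logarithmic dependence on $\delta$ under two-sided growth is known for other kinds of algorithm [18, 19]. What is new in Theorem 3 is that power homotopy attains it, and does so down to the critical product.

## 3 Analysis on the Role of $N\sigma^2$ in GS-PowerHP

In this section $f$ is continuous, negative, and tends to $-\infty$ at infinity. Write $f^*=\max f$, $\mathcal X^*=\arg\max f$ and $u=f^*-f$.

### 3.1 Traps and the Critical Product

For $\lambda\in(0,\infty)$, define the envelope and its contact set by
$$f^\lambda(\mu)=\max_y\Big\{f(y)-\frac{\|y-\mu\|^2}{2\lambda}\Big\},\qquad \mathcal T_\lambda=\{x:f^\lambda(x)=f(x)\},$$
and put $f^\infty\equiv f^*$. The envelope is continuous, since $f^\lambda+\|\cdot\|^2/(2\lambda)$ is finite and convex.

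A point $x$ lies in $\mathcal T_\lambda$ when no move to a point $y$ gains more than $\|y-x\|^2/(2\lambda)$. The sets $\mathcal T_\lambda$ contain $\mathcal X^*$ and shrink as $\lambda$ grows. We call their other points *traps*, and define
$$\lambda^*(f)=\sup\{\lambda>0:\mathcal T_\lambda\neq\mathcal X^*\}\in[0,\infty],\qquad \sup\emptyset=0.$$

**Proposition 1.** *If $\frac m2\|x-x^*\|^2\le u(x)\le\frac L2\|x-x^*\|^2$ for all $x$, with $m>0$, then $\lambda^*(f)\le 1/m-1/L$. For every positive $\lambda'<1/m-1/L$, some such $f$ has a non-global strict local maximizer in $\mathcal T_{\lambda'}$.*

For example, the Rastrigin function has $m=2$, so $\lambda^*<1/2$ in every dimension.

### 3.2 Limits of the Existing Guarantee

We will use the condition
$$\sum_t\alpha_te^{-cN_t}=\infty\quad\text{for every }c>0.\tag{S}$$
For a fixed power it says only that $\sum_t\alpha_t=\infty$.

**Proposition 2.** *Let $\alpha_t\in(0,1]$ and $\sigma_t,N_t>0$ be deterministic and satisfy (S). For every $\mu_0$ and every open ball $U$, we have $\mathbb P(\mu_t\in U)>0$ for all large $t$.*

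Hence the deterministic bound postulated in [1, Assumption 4] does not exist.

The stationarity complexity of [1] also does not bound the time needed to approach $x^*$. For fixed $N$ and non-increasing radii, (1) gives
$$\mathbb E\|\mu_T-\mu_0\|\le\sigma_0\sqrt d\,e^{Nf^*}\sum_{t<T}\alpha_t,$$
and the right side is exponentially small in $N$.

## 4 Motivations for a Growing Power

For small $\sigma$, the landscape of the surrogate resembles that of $f^\lambda$ with $\lambda=N\sigma^2$. Decreasing $\sigma$ at a fixed power lowers $\lambda$ and can therefore create traps. Raising $N$ at least as fast as $\sigma^{-2}$ refines the surrogate without creating any.

Even without traps, the surrogate may have stationary points far from $\mathcal X^*$. Locating all stationary points, as in [1, 2, 5], is therefore not enough to reach the threshold. We show instead that the iterates cannot remain near the spurious ones.

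## 5 The Proposed Method

We use the update (1) with one of two parameter rules, and we output the last iterate.

**Rule A (deterministic).** Choose learning rates $\alpha_t$, non-increasing radii $\sigma_t$ and non-decreasing products $\lambda_t$. Set $N_t=\lambda_t/\sigma_t^2$. Any $K\ge1$ is allowed.

**Rule B (geometric and self-normalized).** Fix $a\ge1$, $\beta\in(0,1)$ and an integer $n\ge1$. Take $K=1$, $\sigma_t=\sigma_0\beta^t$, $N_t=N_0\beta^{-at}$, $\eta=1/(n+1)$ and $c_0=f(\mu_0)$. After drawing the sample $x_t$, set
$$Z_t=(1-\eta)e^{N_tc_t}+\eta\,e^{N_tf(x_t)},\qquad \alpha_t=\frac{\eta}{Z_t},\qquad c_{t+1}=\frac{\log Z_t}{N_t}.$$
Under Rule B, adding a constant to $f$ does not change the iterates.

## 6 Convergence Analysis

All proofs are in Appendix A.2.

### 6.1 Assumptions

**Assumption 1.** $f$ is continuous, $f<0$, and $f(x)\to-\infty$ as $\|x\|\to\infty$.

**Assumption 2.** Rule A is used, with $N_0>1$, $\alpha_t\in(0,1]$ and $\sum_t\alpha_t^2<\infty$. We write $\lambda=\lim_t\lambda_t\in(0,\infty]$.

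Negativity is the normalization suggested in [1]. With $\alpha_t=(t+1)^{-1/2-\gamma}$ and $\gamma\in(0,1/2)$, condition (S) holds whenever $N_t=o(\log t)$. Two examples are:

- the radii $\sigma_t=b+(\sigma_0-b)\beta^t$ of [1] with $\lambda_t=\sigma_0^2\sqrt{\log(t+3)}$, for which $\lambda=\infty$;
- $N_t=\sqrt{\log(t+3)}$ with $\sigma_t^2=\lambda/N_t$, for any finite $\lambda$.

### 6.2 A Monotone Potential and a Volume Inequality

Write $F_t=F_{N_t,\sigma_t}$, and let $\mathbb E_t$ denote expectation given the history up to $\mu_t$. Define
$$H_t(\mu)=\frac{\log\big(N_t^{-d/2}F_t(\mu)\big)}{N_t-1},\qquad Y_t=-H_t(\mu_t)+\frac{d}{2(N_0-1)}\sum_{s\ge t}\alpha_s^2 .$$

**Lemma 1.** *Under Assumptions 1 and 2:*

1. *$H_t\le H_{t+1}\le f^\lambda<0$ and $F_t\ge e^{N_tH_t}$.*
2. *If $N_t\to\infty$, then $H_t\to f^\lambda$ uniformly on compact sets.*
3. *$Y_t$ is a positive supermartingale. More precisely,*
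$$\mathbb E_tY_{t+1}\le Y_t-\frac{\alpha_t\sigma_t^2\|\nabla F_t(\mu_t)\|^2}{(N_t-1)F_t(\mu_t)}.$$

Part 3 takes the place of [1, Theorem 2]. Its noise term has a factor $d$ instead of $d^2$, and it has no Lipschitz term.

**Lemma 2.** *Under Assumptions 1 and 2, let $P_t$ be the transition kernel of (1). The measure $\int P_t(\mu,\cdot)\,d\mu$ has a Lebesgue density $J_t$. If $\alpha_t\le1/8$, then*
$$J_t\le1-\alpha_t\sigma_t^2\Delta F_t+C\alpha_t^2,$$
*where $\Delta$ is the Laplacian and $C$ depends only on $d$ and $K$.*

### 6.3 Convergence to the Global Maximum of $f$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (S) hold.*

*(a) If $\lambda=\infty$ and $f$ has a unique maximizer $x^*$, then $\mu_t\to x^*$ almost surely, for every $\mu_0$.*

*(b) Let $\lambda<\infty$ and $\sigma_t\to0$. The following holds almost surely for Lebesgue-almost every $\mu_0$, and for every $\mu_0$ if $f$ is Lipschitz. The sequence $(\mu_t)$ is bounded and has a cluster point $\hat x\in\mathcal T_\lambda$ with $f^\lambda(\mu_t)\to f(\hat x)$. If moreover $\lambda>\lambda^*(f)$, then*
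$$\operatorname{dist}(\mu_t,\mathcal X^*)\to0 .$$

**Remark 1.** With the first schedule of Section 6.1, part (a) does not need $f<0$. Shifting $f$ multiplies $\alpha_t$ by $t^{o(1)}$, so the assumptions hold from some iteration on.

**Remark 2.** Theorem 1 remains true if each evaluation returns $f(x)+\xi$, where the errors $\xi\le0$ are i.i.d. and independent of the samples. In the proofs, each term of first order in $\alpha_t$ is multiplied by $\mathbb Ee^{N_t\xi}$, which preserves (S). The second-order bounds are unchanged.

The same tools apply to the algorithm exactly as it appears in [1].

**Proposition 3 (Fixed power).** *Let $f$ satisfy Assumption 1 and have a unique maximizer. Let $\sigma_t\in[b,\sigma_0]$ with $b>0$, and let $\alpha_t\in(0,1]$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For every $\mu_0$, $\delta>0$ and $p\in(0,1)$, all sufficiently large fixed $N$ give*
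$$\mathbb P\big(\limsup_t\|\mu_t-x^*\|\le\delta\big)\ge1-p.$$

### 6.4 Sharpness of the Threshold

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (S) hold, with $\sigma_t\to0$ and $\lambda<\lambda'<\infty$. Let $x_0\in\mathcal T_{\lambda'}$ be a strict local maximizer of $f$. Then, for every $\mu_0$ and $r>0$,*
$$\mathbb P\big(\limsup_t\|\mu_t-x_0\|\le r\big)>0.$$

By Proposition 1 and Theorems 1 and 2, the threshold for the class in Proposition 1 is exactly $1/m-1/L$.

For a single objective, we say that a schedule *solves $f$ stably* if the following holds for each $x_0\notin\mathcal X^*$ and all sufficiently small $\epsilon\ge0$. When (1) is run on $f+\epsilon(\epsilon-\|\cdot-x_0\|)_+$, we have $\operatorname{dist}(\mu_t,\mathcal X^*)\to0$ almost surely, for almost every $\mu_0$.

**Corollary 1.** *In the setting of Theorem 1(b), the schedule solves $f$ stably if $\lambda>\lambda^*(f)$, and does not if $\lambda<\lambda^*(f)$.*

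**Corollary 2.** *For a schedule satisfying Assumption 2, the following are equivalent.*

1. *$\mu_t\to x^*$ almost surely, for every $\mu_0$ and every $f$ that satisfies Assumption 1 and has a unique maximizer.*
2. *$N_t\sigma_t^2\to\infty$ and (S) holds.*

*The equivalence remains true if statement 1 is restricted to Lipschitz $f$.*

### 6.5 Iteration Complexity

A rate requires quantitative information about $f$. The next assumption replaces Assumptions 1 and 2.

**Assumption 3.** $f:\mathbb R^d\to[-\infty,\infty)$ is measurable and has a maximizer $x^*$. There are $a\ge1$, $0<m\le L$ and $G>0$ such that:

- $u(\mu_0)\le G$;
- $u(x)\ge\frac ma\|x-x^*\|^a$ for all $x$;
- $u(x)\le\frac La\|x-x^*\|^a$ whenever the right side is at most $G$.

Put $\chi=(L/m)^{1/a}$ and $R=(aG/m)^{1/a}$.

Any number of local maxima is allowed. Suppose that $f$ is continuous, has a unique maximizer, and has two-sided growth of order $a$ near it. Then Assumption 3 holds once $f$ is set to $-\infty$ outside a ball containing $\mu_0$ and $x^*$ in its interior.

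**Theorem 3.** *Suppose that Assumption 3 holds and Rule B is used. Let $\delta\in(0,R)$ and $p\in(0,1)$.*

*(a) Set $J=\lceil7a\log(2R/\delta)\rceil$, $n=\lceil(10\chi)^d\log(J/p)\rceil$, and*
$$\beta=(3/4)^{1/(2an)},\qquad\sigma_0=2^{1/a}R/\sqrt d,\qquad N_0=\big(4+2\log(n+1)\big)/G.$$
*After $T=Jn$ iterations, $\|\mu_T-x^*\|\le\delta$ with probability at least $1-p$.*

*(b) Let $a=2$ and $\lambda>1/m-1/L$. There are parameters with $N_t\sigma_t^2\equiv\lambda$ for which the same conclusion holds with $T\le C\Lambda\log^C(3\Lambda/p)$. Here $\Lambda=\log(3R/\delta)$, and $C$ depends only on $d,m,L,\lambda$.*

**Theorem 4.** *Let $\chi\ge160$. Suppose that a randomized algorithm makes at most $T$ evaluations and, for every $f$ satisfying Assumption 3, returns a point within $\delta$ of $x^*$ with probability greater than $1/2$. Then*
$$T\ge\frac14\Big(\frac{\chi}{80}\Big)^d\Big\lfloor\frac{\log(2R/(5\delta))}{\log(\chi/5)}\Big\rfloor .$$

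For fixed $a$ and large $\chi$, Theorem 3(a) is therefore optimal up to logarithmic factors and the absolute constant in the base.

## 7 Conclusion

Global convergence of power homotopy is governed by $N\sigma^2$. With a slowly growing power, the update of GS-PowerHP finds the global maximum almost surely once this product passes $\lambda^*(f)$.

Some limits remain. Theorem 1 gives no rate, and Theorem 3 needs the growth constants as inputs. We do not settle the case $\lambda=\lambda^*(f)<\infty$. We also do not settle whether the unperturbed $f$ is solved below the threshold when none of its traps is a strict local maximizer. The unit-length steps used in the experiments of [1] are not covered, and we report no experiments.

## A Appendix

### A.1 Global Guarantees of Exponentially Weighted Gaussian Methods

| Result | Target | Main extra requirement | Mode or cost |
|---|---|---|---|
| [1], Corollary 3 | $\delta$-neighborhood | Lipschitz $f$, bounded iterates | in expectation |
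| [7], Corollary 7 | $\delta$-neighborhood | non-degenerate optimum | order $\delta^{-d}$ samples per step |
| Theorem 1(a) | $x^*$ | $N_t\sigma_t^2\to\infty$ | almost sure, $K\ge1$ |
| Theorem 1(b) | $\mathcal X^*$ | $\lambda>\lambda^*(f)$, $\sigma_t\to0$ | almost sure, $K\ge1$ |
| Theorem 3(a) | $\delta$-neighborhood | two-sided growth | $O(\log\frac1\delta\log\log\frac1\delta)$ samples in total |

### A.2 Proof Details

Throughout, $z\sim\mathcal N(0,I_d)$. Put $a_k=\alpha_te^{N_tf(x_k)}/K$ and $A=\sum_ka_k$. When $f<0$ and $\alpha_t\le1$ is deterministic, we have $A<1$ and
$$\mu_{t+1}=(1-A)\mu_t+\sum_ka_kx_k.\tag{2}$$
The step has the moments
$$\mathbb E_t[\mu_{t+1}-\mu_t]=\alpha_t\sigma_t^2\nabla F_t(\mu_t),\qquad \mathbb E_t\|\mu_{t+1}-\mu_t\|^2\le d\alpha_t^2\sigma_t^2.\tag{3}$$

**Proof of Proposition 1.** Take $x^*=0$. If $0\ne x\in\mathcal T_\lambda$, then
$$\frac m2\|x\|^2\le u(x)\le\min_y\Big\{\frac L2\|y\|^2+\frac{\|y-x\|^2}{2\lambda}\Big\}=\frac{\|x\|^2}{2(\lambda+1/L)}.$$
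Hence $\lambda\le1/m-1/L$.

For the second claim, choose a unit vector $e$ and a number $h$ with $\frac m2<h<\frac1{2(\lambda'+1/L)}$. Let
$$u(x)=\min\Big\{\frac L2\|x\|^2,\ h+C\|x-e\|^2\Big\},\qquad f=-1-u.$$
For large $C$, both growth bounds hold. Since $h<L/2$, the point $e$ is a strict local maximizer of $f$, with $u(e)=h$. On both branches, $u(y)+\|y-e\|^2/(2\lambda')\ge h$. Thus $e\in\mathcal T_{\lambda'}$. ∎

**Proof of Proposition 2.** Let $U'$ be the concentric closed ball of half the radius, and let $c=-\min_{U'}f$. With positive probability, all samples of the first $t$ iterations lie in $U'$. On this event, (2) and convexity give
$$\operatorname{dist}(\mu_t,U')\le\operatorname{dist}(\mu_0,U')\prod_{s<t}(1-\alpha_se^{-cN_s}).$$
The product tends to zero by (S). ∎

**Proof of Lemma 1.** *Part 1.* Fix $\mu$, and regard $H$ as a function of $N>1$ and $\sigma$. With $\ell=N\sigma^2$, put
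$$\Phi(x)=f(x)-\frac{\|x-\mu\|^2}{2\ell},\qquad \nu(dx)=(2\pi\ell)^{-d/2}e^{\Phi(x)}dx.$$
Since $f<0$, the measure $\nu$ has mass at most one. Moreover,
$$e^H=\Big(\int e^{(N-1)\Phi}\,d\nu\Big)^{1/(N-1)}.$$
Thus $H\le\max\Phi=f^\ell(\mu)$. By Hölder's inequality, $H$ is non-decreasing in $N$ when $\ell$ is fixed.

When $\sigma$ is fixed, write
$$H=\frac N{N-1}\cdot\frac{\log F_{N,\sigma}}N-\frac{d\log N}{2(N-1)}.$$
The factor $N^{-1}\log F_{N,\sigma}$ is negative, and it is non-decreasing in $N$ by Jensen's inequality. Both $N/(N-1)$ and $\log N/(N-1)$ are positive and decreasing. So $H$ is again non-decreasing in $N$.

Now $N_t\le\lambda_t/\sigma_{t+1}^2\le N_{t+1}$. Move from $(N_t,\sigma_t)$ to $(\lambda_t/\sigma_{t+1}^2,\sigma_{t+1})$ at fixed $\ell$, and then to $(N_{t+1},\sigma_{t+1})$ at fixed $\sigma$. This gives $H_t\le H_{t+1}\le f^{\lambda_{t+1}}\le f^\lambda\le f^*<0$. Finally, $F_t=N_t^{d/2}e^{(N_t-1)H_t}\ge e^{N_tH_t}$.

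*Part 2.* Restrict the integral defining $F_t(\mu)$ to a ball $B(y,r)$. Since $\sigma_t\le\sigma_0$,
$$F_t(\mu)\ge\frac{\operatorname{vol}B(y,r)}{(2\pi\sigma_0^2)^{d/2}}\exp\Big(N_t\Big[\inf_{B(y,r)}f-\frac{(\|y-\mu\|+r)^2}{2\lambda_t}\Big]\Big).$$
Let $t\to\infty$, then let $r\to0$, and then optimize over $y$. This gives $H_t(\mu)\uparrow f^\lambda(\mu)$. Dini's theorem makes the convergence uniform on compact sets.

*Part 3.* Up to a constant, $\log F_t(\mu)+\|\mu\|^2/(2\sigma_t^2)$ is a log-Laplace transform, so it is convex. Hence
$$\log F_t(\mu+s)\ge\log F_t(\mu)+\langle\nabla\log F_t(\mu),s\rangle-\frac{\|s\|^2}{2\sigma_t^2}.$$
Take $s=\mu_{t+1}-\mu_t$ and apply (3). Then divide by $N_t-1\ge N_0-1$ and use $H_{t+1}\ge H_t$. ∎

**Proof of Lemma 2.** We drop the index $t$. For fixed $x_1,\dots,x_K$, the map $\mu\mapsto\mu'$ in (2) is an affine bijection with Jacobian $(1-A)^d$. Put
$$v_k=\frac{x_k-\mu'}\sigma,\qquad s=\frac{\sum_ka_kv_k}{1-A}.$$
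Then $(x_k-\mu)/\sigma=v_k+s$. Tonelli's theorem and the change of variables $\mu\mapsto\mu'$ give the density
$$J(\mu')=\mathbb E\Big[(1-A)^{-d}\exp\Big(-\Big\langle\sum_kv_k,s\Big\rangle-\frac K2\|s\|^2\Big)\Big].$$
Here the $v_k$ are independent standard Gaussian vectors and $x_k=\mu'+\sigma v_k$.

Define
$$W=dA-\Big\langle\sum_kv_k,\sum_ka_kv_k\Big\rangle,\qquad Q=d+\sum_k\|v_k\|^2.$$
Since $-\log(1-A)\le A/(1-A)$, we have $J\le\mathbb Ee^{W/(1-A)}$. Also $A\le\alpha$ and $|W|\le\alpha Q$. For $\alpha\le1/8$, the inequality $e^y\le1+y+\frac12y^2e^{|y|}$ yields
$$e^{W/(1-A)}\le1+W+2\alpha^2\big(Q+Q^2e^{Q/4}\big).$$
The last bracket has a finite expectation that depends only on $d$ and $K$. In $\mathbb EW$, the terms $\langle v_j,a_kv_k\rangle$ with $j\ne k$ vanish by independence. Therefore
$$\mathbb EW=\alpha\,\mathbb E\big[(d-\|z\|^2)e^{Nf(\mu'+\sigma z)}\big]=-\alpha\sigma^2\Delta F(\mu').\qquad∎$$

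The next lemma does not need monotone parameters.

**Lemma 3.** *Let $f<0$, $\sigma_t\le\sigma_0$, $\alpha_t\in(0,1]$ and $\sum\alpha_t^2<\infty$. Suppose that $f\le h$ outside $B(c,\rho/4)$, and put $D_t=(\|\mu_t-c\|-\rho)_+$. Whenever*
$$\frac{e^{N_th}}{F_t(\mu_t)}\le\min\Big\{\frac12,\frac{\rho}{4\sigma_0\sqrt d}\Big\},\tag{4}$$
*we have*
$$\mathbb E_tD_{t+1}^2\le\big(1-\alpha_tF_t(\mu_t)\big)D_t^2+d\sigma_0^2\alpha_t^2.\tag{5}$$
*Consequently, $D_t\to0$ almost surely on the event that (4) holds for all large $t$ and $\sum_t\alpha_tF_t(\mu_t)=\infty$.*

*Proof.* Let $\bar x=\mathbb E_t[x_1e^{N_tf(x_1)}]/F_t(\mu_t)$. The mean step is $\alpha_tF_t(\mu_t)(\bar x-\mu_t)$. Splitting the expectation at $B(c,\rho/4)$ and using (4) gives
$$\|\bar x-c\|\le\frac\rho4+\frac{e^{N_th}}{F_t(\mu_t)}\big(\|\mu_t-c\|+\sigma_0\sqrt d\big)\le\frac{\rho+\|\mu_t-c\|}2 .$$
Let $y$ be the projection of $\mu_t$ onto the closed ball of radius $\rho$ about $c$. The last display implies $\langle\mu_t-y,\bar x-\mu_t\rangle\le-D_t^2/2$. Expanding $D_{t+1}^2\le\|\mu_{t+1}-y\|^2$ and using (3) proves (5).

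Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ at which (4) fails. By (5), the process $D_t^2+d\sigma_0^2\sum_{s\ge t}\alpha_s^2$, stopped at $\tau$, is a non-negative supermartingale. It remains one after adding $\sum_{t_0\le s<t\wedge\tau}\alpha_sF_s(\mu_s)D_s^2$. Both processes converge. So on $\{\tau=\infty\}$, the sequence $D_t$ converges and $\sum_s\alpha_sF_s(\mu_s)D_s^2<\infty$. The limit is zero if $\sum_s\alpha_sF_s(\mu_s)=\infty$. Take the union over $t_0$. ∎

**Proof of Theorem 1.** In both parts, $N_t\to\infty$.

*Step 1: the iterates are bounded.* By Lemma 1, $H_t(\mu_t)$ converges almost surely to a finite limit $H_\infty$. Fix an integer $M\ge1$ and consider the event $\{\inf_tH_t(\mu_t)\ge-M\}$. On it, $F_t(\mu_t)\ge e^{-MN_t}$, so $\sum_t\alpha_tF_t(\mu_t)=\infty$ by (S).

Apply Lemma 3 with $c=0$, $h=-M-1$, and a radius $\rho$ supplied by coercivity. The left side of (4) is at most $e^{-N_t}\to0$, so $\limsup\|\mu_t\|\le\rho$. The union of these events over $M$ has probability one. Hence, almost surely, $(\mu_t)$ is bounded and $\sum_t\alpha_tF_t(\mu_t)=\infty$. By Lemma 1(2),
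$$f^\lambda(\mu_t)\to H_\infty.\tag{6}$$

*Step 2: part (a).* Here (6) gives $H_\infty=f^*$. For $\delta>0$, apply Lemma 3 with $c=x^*$, $\rho=\delta$ and
$$h=\max\{f(x):\|x-x^*\|\ge\delta/4\}<f^*.$$
The left side of (4) is at most $e^{N_t(h-H_t(\mu_t))}\to0$. Thus $\limsup\|\mu_t-x^*\|\le\delta$ almost surely. Let $\delta\to0$ along a sequence.

*Step 3: the surrogate is subharmonic away from $\mathcal T_\lambda$.* From now on, $\lambda<\infty$ and $\sigma_t\to0$. For an integer $j\ge1$, consider the compact set
$$\mathcal D_j=\{\mu:\|\mu\|\le j,\ f^\lambda(\mu)-f(\mu)\ge3/j\}.$$
Choose $r>0$ such that $f(x)\le f(\mu)+1/j$ whenever $\mu\in\mathcal D_j$ and $\|x-\mu\|\le r$. By Lemma 1, for large $t$ we have $F_t(\mu)\ge e^{N_t(f(\mu)+2/j)}$ throughout $\mathcal D_j$. The ball $B(\mu,r)$ therefore contributes at most a fraction $e^{-N_t/j}$ of $F_t(\mu)$.

It follows that, for all large $t$ and all $\mu\in\mathcal D_j$,
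$$\begin{aligned}\sigma_t^2\Delta F_t(\mu)&=\mathbb E\big[(\|z\|^2-d)e^{N_tf(\mu+\sigma_tz)}\big]\\&\ge\Big(\frac{r^2}{\sigma_t^2}\big(1-e^{-N_t/j}\big)-d\Big)F_t(\mu)\ \ge\ e^{-c_jN_t},\end{aligned}$$
where $c_j=-\min_{\|x\|\le j}f(x)$.

*Step 4: the iterates cannot stay in $\mathcal D_j$.* Take $t_0$ so large that Step 3 applies and $\alpha_t\le1/8$ for all $t\ge t_0$. Start at time $t_0$ with Lebesgue measure on $\mathcal D_j$. At each step, apply $P_t$ and discard the mass outside $\mathcal D_j$.

A measure with density at most $M$ is mapped by $P_t$ to a measure with density at most $MJ_t$. By Lemma 2, the density that survives to time $T$ is at most
$$\exp\Big(\sum_{t=t_0}^{T-1}\big(C\alpha_t^2-\alpha_te^{-c_jN_t}\big)\Big).$$
This tends to zero by (S), and $\mathcal D_j$ has finite volume. So the states at time $t_0$ from which the chain has positive probability of staying in $\mathcal D_j$ forever form a Lebesgue null set.

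Let $\omega_t$ be the mass of the singular part of the law of $\mu_t$. We have shown that
$$\mathbb P(\mu_t\in\mathcal D_j\text{ for all }t\ge t_0)\le\omega_{t_0}.$$
These events increase with $t_0$. Thus the event $E_j=\{\mu_t\in\mathcal D_j\text{ for all large }t\}$ has probability zero whenever $\omega_t\to0$.

*Step 5: the singular mass vanishes.* By Lemma 2, each $P_t$ preserves absolute continuity. If $\mu_0$ is Gaussian, then $\omega_t\equiv0$. By Fubini's theorem, $\mathbb P(E_j)=0$ for almost every deterministic $\mu_0$.

Now let $f$ be $L_f$-Lipschitz and let $\mu_0$ be arbitrary. On the ball $\|v\|\le1/(4N_tL_f)$, the map $\psi(v)=e^{N_t(f(\mu_t+v)-f(\mu_t))}v$ satisfies
$$\|\psi(v)-\psi(v')\|\ge\big(e^{-1/4}-\tfrac14e^{1/4}\big)\|v-v'\|.$$
The constant is positive, so preimages of null sets are null. Given $\mu_t$ and $x_2,\dots,x_K$, the point $\mu_{t+1}$ is an invertible affine function of $\psi(x_1-\mu_t)$. Hence, from every state, $P_t$ has an absolutely continuous part of mass at least
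$$p_t=\mathbb P\big(\sigma_0\|z\|\le1/(4N_tL_f)\big)\ge c'N_t^{-d},$$
with $c'>0$ independent of $t$. Thus $\omega_{t+1}\le(1-p_t)\omega_t$. Condition (S) implies $\sum_tp_t=\infty$, so $\omega_t\to0$.

*Step 6: part (b).* Almost surely, $(\mu_t)$ is bounded and no $E_j$ occurs. Hence $\liminf(f^\lambda-f)(\mu_t)=0$, and some cluster point $\hat x$ lies in $\mathcal T_\lambda$. By (6), $H_\infty=f^\lambda(\hat x)=f(\hat x)$.

If $\lambda>\lambda^*(f)$, then $\hat x\in\mathcal X^*$. Every cluster point $\mu$ then satisfies $f^\lambda(\mu)=f^*$. The maximum defining $f^\lambda(\mu)$ is attained, so this forces $\mu\in\mathcal X^*$. ∎

**Proof of Proposition 3.** Take $c$, $\rho$ and $h$ as in Step 2, and fix $h'\in(h,f^*)$. Choose $R_1>\delta$ with
$$p\,(R_1-\delta)^2=\|\mu_0-x^*\|^2+d\sigma_0^2\sum_t\alpha_t^2.$$
By compactness, the non-empty open set $\{f>h'\}$ has $\mathcal N(\mu,\sigma^2I_d)$-mass at least some $q>0$ for all $\|\mu-x^*\|\le R_1$ and $\sigma\in[b,\sigma_0]$. For these parameters $F_{N,\sigma}(\mu)\ge qe^{Nh'}$, so (4) holds when $N$ is large.

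Stop the supermartingale $D_t^2+d\sigma_0^2\sum_{s\ge t}\alpha_s^2$ when $\|\mu_t-x^*\|$ first exceeds $R_1$. By the maximal inequality, this happens with probability at most $p$. If it never happens, Lemma 3 gives $D_t\to0$. ∎

**A barrier inequality.** Under Assumptions 1 and 2, suppose that $-f^\lambda\ge h>0$ on the shell $\{r\le\|\mu-c\|\le2r\}$ and that $\|\mu_{t_0}-c\|<r$. To leave the open ball $B(c,r)$, the chain must either enter the shell, where $Y_t\ge h$, or take a step longer than $r$. The maximal inequality and (3) give
$$\mathbb P\big(\exists\,t\ge t_0:\|\mu_t-c\|\ge r\ \big|\ \mu_{t_0}\big)\le\frac{Y_{t_0}}h+\frac{d\sigma_0^2}{r^2}\sum_{t\ge t_0}\alpha_t^2.\tag{7}$$

**Proof of Theorem 2.** We first show that $x_0$ is a strict local maximizer of $f^\lambda$. Let $y$ attain $f^\lambda(\mu)$. Since $x_0\in\mathcal T_{\lambda'}$,
$$\frac{\|y-\mu\|^2-\|x_0-\mu\|^2}{2\lambda}\le f(y)-f(x_0)\le\frac{\|y-x_0\|^2}{2\lambda'}.$$
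Expanding gives $(1-\lambda/\lambda')\|y-x_0\|\le2\|\mu-x_0\|$. So when $\mu$ is close to $x_0$, either $f(y)<f(x_0)$ or $y=x_0$. In both cases, $f^\lambda(\mu)<f(x_0)=f^\lambda(x_0)$ for $\mu\ne x_0$.

Put $h_0=-f(x_0)>0$. After decreasing $r$, there is an $\epsilon>0$ such that $-f^\lambda\ge h_0+2\epsilon$ on the shell $r\le\|\mu-x_0\|\le2r$. By Lemma 1(2), there is a ball $U\subset B(x_0,r)$ about $x_0$ such that, for all large $t_0$, the event $\mu_{t_0}\in U$ implies $Y_{t_0}\le h_0+\epsilon$. On that event the right side of (7) is at most
$$\frac{h_0+\epsilon}{h_0+2\epsilon}+o(1)\qquad(t_0\to\infty),$$
which is eventually below one. By Proposition 2, $\mathbb P(\mu_{t_0}\in U)>0$ for all large $t_0$. ∎

**Proof of Corollary 1.** Write $\tilde f=f+\epsilon(\epsilon-\|\cdot-x_0\|)_+$. For small $\epsilon$, it satisfies Assumption 1 and has the same maximizers as $f$.

Let $\lambda>\lambda^*(f)$. Then $f^\lambda>f$ outside $\mathcal X^*$, with a uniform margin near $x_0$. For small $\epsilon$, it follows that $\tilde f^\lambda\ge f^\lambda>\tilde f$ outside $\mathcal X^*$. So the contact set of $\tilde f$ is $\mathcal X^*$, which is all that Step 6 uses.

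Let $\lambda<\lambda^*(f)$. Choose $\lambda'>\lambda$ and $x_0\in\mathcal T_{\lambda'}\setminus\mathcal X^*$. For $\epsilon>0$,
$$\tilde f(y)-\tilde f(x_0)\le\frac{\|y-x_0\|^2}{2\lambda'}-\epsilon\min\{\epsilon,\|y-x_0\|\}.$$
Thus $x_0$ is a strict local maximizer of $\tilde f$ and lies in its contact set for $\lambda'$. Apply Theorem 2 with $r<\operatorname{dist}(x_0,\mathcal X^*)$. ∎

**Proof of Corollary 2.** Statement 2 implies statement 1 by Theorem 1(a).

Suppose that (S) fails for some $c$, and take $f=-c-\|x\|$. The expected length of the whole trajectory is at most $\sigma_0\sqrt d\sum_t\alpha_te^{-cN_t}<\infty$. Almost sure convergence to $0$ is impossible when $\|\mu_0\|$ exceeds this number.

Suppose that $\lambda<\infty$. Take $\|\mu_0\|=3r$ and
$$f(x)=-1-\min\{\|x\|,\ 1+\|x-\mu_0\|\},$$
whose unique maximizer is $0$. This function is $1$-Lipschitz, so $f^\lambda\le f+\lambda/2$. Hence $-f^\lambda\ge r-\lambda/2$ on the shell $r\le\|\mu-\mu_0\|\le2r$. Since $f\ge-2-\|\cdot-\mu_0\|$, the value $Y_0$ is bounded independently of $r$. By (7), the probability of ever leaving $B(\mu_0,r)$ tends to zero as $r\to\infty$. ∎

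**Proof of Theorem 3.** *Step 1: pathwise inequalities.* Put $v_t=f^*-c_t$ and $w=\eta e^{N_tf(x_t)}/Z_t\in[0,1)$. Then $\mu_{t+1}=(1-w)\mu_t+wx_t$, and
$$N_t(v_{t+1}-v_t)=\log\frac{1-w}{1-\eta},\qquad N_t\big(v_{t+1}-u(x_t)\big)=\log\frac w\eta .$$
These identities give
$$v_{t+1}\le v_t+\frac1{nN_t},\qquad v_{t+1}\le u(x_t)+\frac{\log(n+1)}{N_t}.\tag{8}$$
Average the two identities with weights $1-w$ and $w$, omitting the second if $w=0$. The right side becomes a relative entropy, so $v_{t+1}\ge(1-w)v_t+w\,u(x_t)$. Since $v_0=u(\mu_0)$ and $\|\cdot\|^a$ is convex, induction yields
$$\frac ma\|\mu_t-x^*\|^a\le v_t.\tag{9}$$

*Step 2: a general estimate.* Fix $r>\rho>0$ and a unit vector $e$. Define
$$s_t=\frac ma(r\sigma_t)^a,\qquad\vartheta=(\chi\rho/r)^a,\qquad q=\mathbb P(\|re+z\|\le\rho).$$
Note that $N_ts_t=N_0s_0$. Suppose that
$$\vartheta s_0=G,\qquad \vartheta+\frac{2+\log(n+1)}{N_0s_0}\le\beta^{2an}.\tag{10}$$
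We claim that, with probability at least $1-Je^{-qn}$, we have $\|\mu_t-x^*\|\le r\sigma_t$ for all $t\le Jn$.

Call a time $t$ *good* if $v_t\le s_t$, and call it a *hit* if $u(x_t)\le\vartheta s_t$. At a good time, (9) gives $\|\mu_t-x^*\|\le r\sigma_t$. The Gaussian mass of a ball decreases as its center moves away from the mean. So at a good time, $\|x_t-x^*\|\le\rho\sigma_t$ with conditional probability at least $q$. By Assumption 3, such a sample is a hit.

Divide time into consecutive blocks of length $n$. A given block consists of good times and contains no hit with probability at most $(1-q)^n$. Suppose that none of the first $J$ blocks is of this kind. We show by induction that every $t\le Jn$ is good.

- If $t\le2n$, then (8) and (10) give $v_t\le\vartheta s_0+2/N_0\le\beta^{2an}s_0\le s_t$.
- If $t>2n$, the interval $[t-2n,t-1]$ contains a whole block of good times, and hence a hit $t'$. By (8) and (10),
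$$v_t\le\vartheta s_{t'}+\frac{\log(n+1)+2}{N_{t'}}\le\beta^{2an}s_{t'}\le s_t.$$

This proves the claim.

*Step 3: part (a).* Take $r=\sqrt d$ and $\rho=2^{-1/a}r/\chi$. Then $\vartheta=1/2$ and $s_0=2G$, and (10) holds with equality.

To bound $q$, pair the points $\pm y$ of the ball $\|y\|\le\rho$ and use $\Gamma(d/2+1)\le e\sqrt d\,(d/(2e))^{d/2}$. This gives
$$q\ge\frac{(\rho^2/2)^{d/2}}{\Gamma(d/2+1)}e^{-(r^2+\rho^2)/2}\ge\frac{e^{-d/2}}{e\sqrt d}(2\chi)^{-d}\ge(10\chi)^{-d}.$$
Hence $Je^{-qn}\le p$. Also $r\sigma_{Jn}\le2R(3/4)^{J/(2a)}\le\delta$.

*Step 4: part (b).* Constants in this step depend only on $d,m,L,\lambda$. The hypothesis on $\lambda$ says that
$$\theta:=\frac{L/m}{1+\lambda L}<1.$$
For $r\ge1+\lambda L$, take $\rho=r/(1+\lambda L)$. Choose $\sigma_0$ so that $\vartheta s_0=G$, and let $N_0=\lambda/\sigma_0^2$. Then
$$N_0s_0=\frac{\lambda mr^2}2,\qquad \vartheta+\frac{(r-\rho)^2}{2N_0s_0}=\theta,\qquad r\sigma_0=\frac R{\sqrt\vartheta},$$
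and $\vartheta$ does not depend on $r$. The ball of radius $\rho$ about $0$ contains a unit ball whose points are within $r-\rho+2$ of $re$. Therefore $\log(1/q)\le(r-\rho)^2/2+O(r)$.

Set $\beta^{4n}=(1+\theta)/2$. Then some $J=O(\Lambda)$, independent of $r$ and $n$, gives $r\sigma_{Jn}\le\delta$. Let $B=\log(3J/p)$ and $n=\lceil B/q\rceil$, so that $Je^{-qn}\le p$. The left side of the inequality in (10) is at most
$$\theta+O\big((r+\log B)/r^2\big).$$
Thus (10) holds when $r^2=C_1(1+\log B)$ with $C_1$ large. This choice gives $n\le C_2B^{C_2}$, and $T=Jn$ has the stated size. ∎

**Proof of Theorem 4.** We use a nested version of the standard hidden-ball construction. Put
$$\tau=5/\chi,\qquad r_j=\tfrac25R\,\tau^j,\qquad h_j=\tfrac ma\big(\tfrac52r_j\big)^a,$$
so that $h_0=G$. Let $\mathcal P$ be a maximal $4\tau$-separated subset of $B(0,1/4)$. By a volume comparison, it has $M\ge(16\tau)^{-d}=(\chi/80)^d\ge2$ points.

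Set $y_0=\mu_0$ and $y_{j+1}=y_j+r_j\zeta_j$, where the $\zeta_j$ are independent and uniform on $\mathcal P$. The $M$ candidates for the open ball $B(y_{j+1},2r_{j+1})$ are disjoint and lie in $B(y_j,r_j/2)$. Hence $x^*=\lim y_j$ satisfies $\|x^*-y_j\|\le r_j/2$.

Define $f=-u$, where $u(x^*)=0$ and:

- $u(x)=\frac ma(\frac52\|x-y_0\|)^a$ outside $B(y_0,r_0)$;
- $u=h_j$ on $B(y_j,r_j)\setminus B(y_{j+1},2r_{j+1})$;
- on the shell $r_{j+1}\le\|x-y_{j+1}\|\le2r_{j+1}$, the function $u$ rises linearly in the radius from $h_{j+1}$ to $h_j$.

We check Assumption 3. On $B(y_j,2r_j)\setminus B(y_{j+1},2r_{j+1})$, we have $u\ge h_j$ and $\|x-x^*\|\le\frac52r_j$, which gives the lower growth bound. On $B(y_j,r_j)\setminus B(y_{j+1},r_{j+1})$, we have $u\le h_j=\frac La(r_{j+1}/2)^a$ and $\|x-x^*\|\ge r_{j+1}/2$, which gives the upper one. Outside $B(y_0,r_0)$, the ratio $\|x-x^*\|/\|x-y_0\|$ lies in $[\frac12,\frac32]$, which gives both. Finally, $u(\mu_0)\le G$.

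Let $J$ be the integer part in the statement. We may assume that $J\ge1$, and then $\delta\le r_J$. Fix the algorithm's random seed.

Suppose that $y_0,\dots,y_j$ have been revealed, with $j<J$. Answer a query $x$ by testing whether $x\in B(y_{j+1},2r_{j+1})$. If the test succeeds, reveal $y_{j+1}$ and test the same $x$ at the next level. If it fails, then $u(x)$ is determined by the revealed centers, and at most one candidate is excluded. Stop when $y_J$ is revealed. Each query causes at most one failed test. A correct output lies in $B(y_J,2r_J)$, so as a final query it passes all remaining tests.

At level $j$, order the candidates as the algorithm would test them if every test failed, and complete the order arbitrarily. Let $U_j$ be the rank of the true candidate. Each $\zeta_j$ is independent of the earlier levels, so the $U_j$ are independent and uniform on $\{1,\dots,M\}$. Success requires
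$$T\ge\sum_{j=0}^{J-1}(U_j-1).$$
This sum is symmetric about $J(M-1)/2$, so it is at least $J(M-1)/2$ with probability at least $1/2$. Success has probability greater than $1/2$, so the two events intersect. Therefore $T\ge J(M-1)/2\ge JM/4$. ∎
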